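# A Zero–One Law for Bellman-Based Reinforcement Learning on Aggregated Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinon, Jungers and Delvenne showed that a learner enforcing the Bellman equation on sampled states can need $2^{K-1}$ attempts to solve $K$ independent sub-problems. Their theorem requires an unfavorable variable order, hypotheses that each commit to one first move, and a prior that does no better than a coin toss. We show that the barrier needs none of these conditions. When the learner may choose which sub-problem to work on, every monotonic prior containing the optimal value function obeys a zero–one law: $K$ independent copies are either solved at the first attempt or require exponentially many attempts, whatever the schedule. For fixed orders we also remove monotonicity, and we obtain a sharp bound that contains the original theorem. Finally, we determine how small the goals of Hindsight Experience Replay must be for the barrier to disappear.

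## 1 Introduction

A solver that combines search with learning should profit from its failures. In Automated Theorem Proving, for example, a theorem may reduce to $K$ independent lemmas. Ideally, proving it would cost about as much as proving the lemmas one after another.

Pinon, Jungers and Delvenne (2025a), henceforth PJD, showed that Reinforcement Learning (RL) can miss this ideal by an exponential factor. Their algorithm samples attempts from a set of candidate value functions and discards the candidates that violate the Bellman equation along an attempt. They apply it to $K$ satisfiability instances, ordered so that the $K$ first variables are assigned before all others. Their Theorem 3.6 gives an expected running time of at least $2^{K-1}$ attempts under five assumptions:

1. The prior over value functions factorizes across the sub-problems.
2. Each sub-problem has exactly one correct first bit.
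3. Each hypothesis approves exactly one first bit in each sub-problem.
4. The prior picks each correct first bit with probability at most $1/2$.
5. The hypotheses are monotonic.

These assumptions leave several possible remedies open. One could train a better prior, let hypotheses hesitate between moves, soften the update, or let the learner choose the order of its decisions. We prove that the barrier survives each of these changes.

The main difficulty is assumption (3). It splits the hypotheses into disjoint groups, one for each assignment of the first $K$ bits, and a failure affects only one group. Without it, one failure can alter the policy throughout the search tree. We control this effect by coupling the learner with a process that never learns.

**Related work.** The closest work is PJD, which follows an earlier study by Pinon, Delvenne and Jungers (2024). From PJD we take the algorithm, the aggregation of problems, and the observation that a hypothesis which already predicts a failure survives it. We know of no later strengthening of their theorem. Sun et al. (2019) and Pinon et al. (2025b) prove lower bounds that rely on unknown dynamics, whereas the dynamics here are known. Dann et al. (2021) give positive results for a different posterior over value functions under structural conditions. Learners that choose the next variable are used in SAT solving (Kurin et al., 2020).

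**Contributions.**

- We prove a general tail bound on the running time (Theorem 3.3). It allows real-valued hypotheses, arbitrary Bellman losses and replay. In PJD's order, it replaces assumptions (2)–(5) with one numerical parameter per sub-problem.
- We deduce a zero–one law (Corollary 3.4). It holds even when an omniscient scheduler chooses the order of the sub-problems.
- We extend PJD's bound to arbitrary orders and accuracies, with the optimal constant (Theorem 3.6). For an explicit family, this determines the running time under every fixed order up to a factor $K$ (Proposition 3.7).
- PJD suggest that abstract goals might help Hindsight Experience Replay (HER). For goals that each group $r$ sub-problems, we show that the running time is polynomial exactly when $r=O(\log K)$ (Theorem 4.1).

**Outline.** Section 2 fixes notation. Section 3 treats value functions, Section 4 treats HER, and Section 5 discusses the results. The proofs are in the appendices.

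## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$. A *problem* is a finite rooted tree whose leaves have a common positive depth and carry labels $\mathrm{Check}\in\{0,1\}$. Its nodes are *states*, and its root is $o$. A state is *solvable* if its subtree contains a leaf labelled $1$. The root is always assumed solvable.

A satisfiable CNF-SAT instance gives a problem in which each move assigns the next variable. It also gives one in which each move selects any unassigned variable and a value.

The *aggregation* of problems $p_1,\dots,p_K$ of depths $n_1,\dots,n_K$ has states $s=(s_1,\dots,s_K)$ and depth $n=\sum_k n_k$. A *move in block $k$* replaces $s_k$ by one of its children. A state is terminal when all its coordinates are leaves, and then $\mathrm{Check}(s)=\prod_k\mathrm{Check}(s_k)$. We consider two rules for the allowed moves.

- In a *fixed order*, the block of the $i$th move is prescribed for each $i$. PJD use orders that begin with $1,\dots,K$. For copies of one problem, an example is the *round-robin order* $1,\dots,K,1,\dots,K,\dots$
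- In the *free order*, a move in any unfinished block is allowed.

The *successors* of a state are the results of its allowed moves.

## 3 A General Limitation on the Bellman Equation with Value Functions

### 3.1 The Algorithm

**Definition 3.1.** A *value function* maps states to $[0,1]$. It is *monotonic* if no move increases it. The *optimal* value function $v^*$ is the indicator of the solvable states. The *Bellman equation* at $s$ is

$$
v(s)=\max_{s'\text{ successor of }s}v(s')
$$

if $s$ is not terminal, and $v(s)=\mathrm{Check}(s)$ otherwise.

Each $p_k$ has a prior $\mu_k$, a probability distribution on value functions with finite support $V_k$. Its mean is $m_k(s)=\sum_{u\in V_k}\mu_k(u)u(s)$, and we assume $m_k(o)>0$. A *hypothesis* for the aggregation is a tuple $v=(v_1,\dots,v_K)\in\prod_kV_k$, with

$$
v(s)=\prod_k v_k(s_k),\qquad \mu(v)=\prod_k\mu_k(v_k).
$$

This is PJD's assumption (1), with tuples counted with multiplicity.

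> **Algorithm 1.** The inputs are the aggregation, the prior $\mu$, and an inverse temperature $\beta\ge1$. Set $w_1=\mu$. For $t=1,2,\dots$:
>
> 1. Put $M_t(s)=\sum_v w_t(v)v(s)$ and start at the root.
> 2. Until the state is terminal, a *scheduler* picks an allowed block. A move in that block to $s'$ is sampled with probability proportional to $M_t(s')^\beta$. It is sampled uniformly if all these numbers vanish.
> 3. If the terminal state is a solution, stop.
> 4. Choose weights $0\le w_{t+1}\le\mu$. They must satisfy $w_{t+1}(v)=\mu(v)$ whenever $v$ satisfies the Bellman equation at every state visited so far.

Let $T$ be the number of attempts, including the successful one. The scheduler and the choices in step 4 may be randomized. They may depend on the entire past and on full knowledge of the problem.

Step 4 covers every posterior $w(v)=\mu(v)e^{-L(v)}$ whose loss $L\ge0$ vanishes when the observed Bellman errors vanish. It also covers *exact elimination*, which gives weight zero to every violator. PJD's algorithm is an instance with binary hypotheses, a uniform prior, a fixed order and $\beta=1$. In the free order, sampling among all allowed moves in proportion to $M_t^\beta$ is one particular choice of scheduler.

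The *prior policy* $\pi_k$ is the rule of step 2 applied to $p_k$ alone, with $m_k$ in place of $M_t$.

### 3.2 Counterexamples

Our bound examines the first $c$ moves of each attempt, of which $d_k$ belong to block $k$. It applies in two settings.

- **(Fixed)** The order is fixed and $1\le c\le n$. Every $u\in V_k$ satisfies the Bellman equation of $p_k$ at each state of depth less than $d_k$ that $\pi_k$ can reach.
- **(Free)** The order is free, $c=n$ and $d_k=n_k$. Each $V_k$ consists of monotonic functions and contains $v_k^*$.

**Definition 3.2.** Let $\varepsilon_k$ be the probability that $\pi_k$ is at an unsolvable state at depth $d_k$. Call $u\in V_k$ *reliable* if it agrees with $v_k^*$ up to depth $d_k$ and vanishes below every unsolvable state of depth $d_k$. Let $R_k$ be the set of reliable functions, and put

$$
\alpha_k=\mu_k(R_k),\qquad \kappa_k=1-\alpha_k(1-\varepsilon_k),\qquad \gamma_k=\alpha_k\varepsilon_k(1-\varepsilon_k).
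$$

In particular, $\alpha_k\ge\mu_k(v_k^*)$.

**Theorem 3.3.** *In either setting, for every scheduler, every update rule, every $t>0$ and every $\theta\in(0,1]$,*

$$
\Pr(T\le t)\le(\beta c)^\theta\,t^{1+\theta}\prod_{k=1}^K\bigl(1-\varepsilon_k+\varepsilon_k\kappa_k^\theta\bigr). \tag{1}
$$

*In particular, with $\Gamma=\sum_k\gamma_k$,*

$$
\Pr(T\le t)\le\beta c\,t^2e^{-\Gamma}
\qquad\text{and}\qquad
\mathbb E T\ge\frac{e^{\Gamma/2}}{\sqrt{8\beta c}}. \tag{2}
$$

The proof is in Appendix A. Its idea is that a typical attempt goes wrong in many blocks. A hypothesis that is reliable in just one of them predicts the failure, so it escapes correction in all the others. The corrected hypotheses therefore have exponentially small weight. This alone is not enough, because the policy compares values $M_t(s)$ that may themselves be exponentially small. We show that the *relative* loss is also exponentially small along the states that later attempts visit.

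For copies of one problem, the theorem gives a dichotomy. Call a prior containing $v^*$ *perfect* if its mean vanishes at every unsolvable child of a solvable state.

**Corollary 3.4 (zero–one law).** *Fix $\beta$, a problem, and a prior whose support $V$ contains $v^*$. Aggregate $K$ copies. If the prior is perfect, then $T=1$. Otherwise, there is $a>0$ such that*

$$
\Pr\bigl(T\le e^{aK}\bigr)\le e^{-aK}
$$

*for all large $K$, in each of the following cases:*

*(a) the order is free, the scheduler is arbitrary, and the functions in $V$ are monotonic;*

*(b) the order is round-robin, and the functions in $V$ satisfy the Bellman equation at solvable states.*

Case (b) includes every optimistic prior, meaning one with $u\ge v^*$ for all $u\in V$. Examples are heuristics that reject a partial assignment only when they have refuted it.

The next corollary examines only the first move of each block, as PJD do. It does not require $v^*\in V$.

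**Corollary 3.5.** *Aggregate $K$ copies of a problem and a prior whose functions satisfy the Bellman equation at the root. Compute $\varepsilon$ and $\gamma$ at depth $1$.*

*(a) In every order beginning with $1,\dots,K$, we have $\mathbb ET\ge e^{\gamma K/2}/\sqrt{8\beta K}$.*

*(b) For each $c\in[K]$, all but a fraction $c^2/(2K)$ of the fixed orders satisfy $\mathbb ET\ge e^{\gamma c/2}/\sqrt{8\beta c}$.*

*(c) Suppose that $\beta=1$ and that there are two first moves, exactly one of them solvable. Suppose that all functions in the prior are binary, monotonic and equal to $1$ at the root. Then $\gamma\ge\varepsilon(1-\varepsilon)(1-2\varepsilon)$, and for the orders in (a),*

$$
\liminf_{K\to\infty}\frac{\ln\mathbb ET}{K}\ge(1-o(1))\,\varepsilon\qquad(\varepsilon\to0),
$$

*uniformly over problems and priors.*

Resampling the first moves from the prior, with no learning, finds the correct ones in $(1-\varepsilon)^{-K}$ expected attempts. Part (c) says that, for accurate priors, learning does not improve this exponent to first order.

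Under PJD's assumptions, Theorem 3.3 gives a smaller exponent than theirs. A second argument gives a sharp bound in that case and beyond. Call a binary value function *decisive* at $s$ if its value at $s$ is the sum of its values at the children of $s$.

**Theorem 3.6.** *Take any fixed order, any $c\in[n]$, and $\beta=1$. Assume that the functions in each $V_k$ are binary and that every hypothesis is monotonic on the aggregation.*

*Let $Y_k$ be a set of states of $p_k$ of depth $d_k$ that contains all the solvable ones. Assume that every $u\in V_k$ is decisive at all strict ancestors of the states in $Y_k$. Let $D_k$ be the unsolvable part of $Y_k$, and suppose that $g_k=\sum_{y\in Y_k\setminus D_k}m_k(y)>0$. Then*

$$
\mathbb ET\ge\frac12+\frac12\prod_{k=1}^K\Bigl(1+\sum_{y\in D_k}\min\Bigl\{1,\frac{m_k(y)}{g_k}\Bigr\}\Bigr). \tag{3}
$$

*In PJD's order, their assumptions (1), (2), (3) and (5) imply*

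$$
\mathbb ET\ge\frac12+\frac12\prod_{k=1}^K\min\Bigl\{2,\frac1{1-\varepsilon_k}\Bigr\}, \tag{4}
$$

*where $\varepsilon_k$ is computed at depth $1$ and $1/0=\infty$.*

Their assumption (4) says that $\varepsilon_k\ge1/2$. The bound then becomes $2^{K-1}+1/2$, which recovers their theorem.

To see that these bounds are sharp, let $p^\circ$ be the formula $(x\lor\neg z)\land z$, with $x$ assigned first. Let $v^\circ$ equal $1$ at the root and at the state $x=0$, and $0$ elsewhere. Give probability $\varepsilon\in(0,1)$ to $v^\circ$ and $1-\varepsilon$ to $v^*$. A block is *open* when $x$ is assigned and $z$ is not. The *width* of a fixed order is the largest number of simultaneously open blocks.

**Proposition 3.7.** *Aggregate $K$ copies of $p^\circ$, with exact elimination and $\beta=1$.*

*(a) In the round-robin order, $\mathbb ET\le(1-\varepsilon)^{-K}$. If $\varepsilon=1/2$, then $\mathbb ET=2^{K-1}+1/2$.*

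*(b) If $\varepsilon=1/2$, every fixed order of width $w$ satisfies*

$$
2^{w-1}+\tfrac12\le\mathbb ET\le1+K2^{w-1}.
$$

Thus the bound (4) is attained, and the exponent in Corollary 3.5(c) is asymptotically optimal.

**Discussion of Assumptions in Theorem 3.3.** In PJD's order with $c=K$, setting (Fixed) asks only that $u(o)=\max\{u(0),u(1)\}$. Their value functions are defined on nonempty assignments, so this can be taken as the definition of $u(o)$. The bound is then exponential whenever a constant fraction of the $\gamma_k$ are bounded away from zero.

Factorization cannot be dropped. For copies of $p^\circ$, consider the prior supported on $(v^*,\dots,v^*)$ and $(v^\circ,\dots,v^\circ)$, with the same marginals as above. Exact elimination then gives $T\le2$ in the round-robin order.

The condition in Corollary 3.4(b) cannot be dropped either. Appendix B gives an imperfect monotonic prior containing $v^*$ for which every fixed order has $\mathbb ET\le2K+1$.

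**Interpretation of Theorem 3.3.** Allowing more moves can make learning exponentially slower. Take copies of $p^\circ$ with $\varepsilon=1/2$, $\beta=1$ and exact elimination. The fixed order that finishes each block before starting the next has width $1$, so $\mathbb ET\le K+1$. In the free order, a scheduler following *that same sequence* has

$$
\mathbb ET\ge\frac{e^{K/16}}{4\sqrt K}.
$$

The maximum in the Bellman equation now ranges over all unfinished blocks. A dead end in one block goes unnoticed as long as another block offers a move that preserves the value.

By comparison, the failures of PJD's resolution solver on an aggregation are at most the sum of its failures on the parts (their Theorem B.2). It fails once on $p^\circ$, and hence at most $K$ times here.

## 4 A General Limitation on the Bellman Equation with Universal Value Functions

HER learns about several goals from each attempt (Andrychowicz et al., 2017; Schaul et al., 2015). PJD treat goals that are single states. They assume that hypotheses are exact about reachability between partial assignments, and never deny that failure is reachable when it is. The proof of their Theorem 4.6 shows that the additional equations then eliminate nothing, so the values for the main goal evolve as in Algorithm 1. Our fixed-order bounds carry over through that reduction. We now turn to abstract goals, which do provide additional feedback.

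### 4.1 The Algorithm: Hindsight Experience Replay with Abstract Goals

Let $\mathcal G$ be a family of nonempty subsets of $[K]$ that contains $[K]$. The goal $J\in\mathcal G$ is to solve all blocks in $J$. A hypothesis predicts the value

$$
v^J(s)=\prod_{k\in J}v_k(s_k).
$$

The Bellman equation for $J$ is that of Definition 3.1, with terminal label $\prod_{k\in J}\mathrm{Check}(s_k)$.

> **Algorithm 2.** Run Algorithm 1, but require $w_{t+1}(v)=\mu(v)$ only when $v^J$ satisfies its equation at every visited state for every $J\in\mathcal G$.

Exact elimination again gives weight zero to all other hypotheses.

### 4.2 Counterexamples

**Theorem 4.1.** *(a) In setting (Fixed), Algorithm 2 satisfies*

$$
\Pr(T\le t)\le\beta c\,t^2\sum_{J\in\mathcal G}\exp\Bigl(-\sum_{k\in J}\gamma_k\Bigr).
$$

*(b) Suppose that the functions in each $V_k$ are binary and include $v_k^*$. If $\mathcal G_0\subseteq\mathcal G$ covers $[K]$, then exact elimination in any fixed order gives*

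$$
T\le1+\sum_{J\in\mathcal G_0}\prod_{k\in J}|V_k|.
$$

For example, take copies of an imperfect binary prior as in Corollary 3.4(b). Let $\mathcal G$ consist of $[K]$ and a partition into groups of size $r$. With the constant $\gamma>0$ from the proof of that corollary,

$$
\frac{e^{\gamma r/2}}{\sqrt{8\beta n(K+1)}}\le\mathbb ET\le1+\frac Kr|V|^r
$$

under exact elimination. The expected running time is therefore polynomial in $K$ if and only if $r=O(\log K)$.

## 5 Discussion

**Summary.** The exponential cost of aggregation persists with accurate priors, undecided or real-valued hypotheses, soft updates and freely chosen schedules. In the cases of Corollary 3.4, any imperfection in the prior causes it. Abstract goals remove it when they cover the sub-problems in groups of logarithmic size.

**Limitations.** Like PJD, we analyze the reweighting of a factorized prior, and we prove nothing about gradient training. The rate $\gamma_k$ is small if reliable functions have little weight, or if the prior almost always errs by depth $d_k$. Exactly greedy policies are not covered. We also do not classify all pairs of a prior and a fixed order, since Proposition 3.7 does this for only one family.

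**Conclusion.** A single Bellman equation for a conjunction lets one correctly predicted failure hide the errors made on the other parts. Improving the prior lowers the exponent but does not remove the effect. This gives a reason to prefer updates that address sub-problems separately, in the spirit of reward decomposition (Russell and Zimdars, 2003) and of Bellman equations adapted to branching proofs (Sanchez-Stern et al., 2024).

## References

- M. Andrychowicz et al. Hindsight experience replay. *NeurIPS*, 2017.
- C. Dann, M. Mohri, T. Zhang and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021.
- R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory* 11, 1965.
- V. Kurin, S. Godil, S. Whiteson and B. Catanzaro. Can Q-learning with graph networks learn a generalizable branching heuristic for a SAT solver? *NeurIPS*, 2020.
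- J. McCabe. On serial files with relocatable records. *Operations Research* 13, 1965.
- B. Pinon, J.-C. Delvenne and R. Jungers. Counterexamples to RL approaches blending search and learning for problem-solving. *BNAIC*, 2024.
- B. Pinon, R. Jungers and J.-C. Delvenne. Theoretical barriers in Bellman-based reinforcement learning. arXiv:2502.11968, 2025a.
- B. Pinon, R. Jungers and J.-C. Delvenne. A limitation on black-box dynamics approaches to reinforcement learning. *TMLR*, 2025b.
- S. Russell and A. Zimdars. Q-decomposition for reinforcement learning agents. *ICML*, 2003.
- A. Sanchez-Stern et al. QEDCartographer: Automating formal verification using reward-free reinforcement learning. arXiv:2408.09237, 2024.
- T. Schaul, D. Horgan, K. Gregor and D. Silver. Universal value function approximators. *ICML*, 2015.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

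## Appendix A. Proofs of the Main Theorems

Write $M(s)=M_1(s)=\prod_km_k(s_k)$. We always have $0\le M_t\le M\le1$.

### Proof of Theorem 3.3

It suffices to prove (1) for positive integers $t$.

**Step 1: the coupling.** For each attempt $\tau$ and block $k$, draw a path of $\pi_k$ from the root to depth $d_k$, called a *tape*. Also draw uniform variables $U_{\tau,1},\dots,U_{\tau,c}$ on $[0,1]$. All these objects are independent, and they are not shown to the scheduler or the update rule.

Let $W_\tau$ be the set of blocks whose tape ends at an unsolvable state. The sets $W_\tau$ are independent, and each contains block $k$ independently with probability $\varepsilon_k$.

Generate attempt $\tau$ as follows. Suppose that no proposal has yet been rejected in this attempt, that the current state $s$ has depth $i-1<c$, and that $M(s)>0$. After the scheduler picks a block $k$, propose the state $s'$ obtained by advancing along tape $k$. Put

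$$
f(s')=\bigl(M_\tau(s')/M(s')\bigr)^\beta,
$$

with $f(s')=1$ if $M(s')=0$. Reject the proposal if $U_{\tau,i}<1-f(s')$, and accept it otherwise. After a rejection, draw the move by the algorithm's rule with fresh randomness. Do the same for all remaining moves once one of the three conditions above fails.

We check that this produces the algorithm's law. Given everything used so far, the next tape entry has law $\pi_k(\cdot\mid s_k)$.

If $m_k$ vanishes on all children of $s_k$, this law and the algorithm's law are both uniform, and the proposal is accepted.

Otherwise the proposal has law $P(s')\propto M(s')^\beta$, because the factors of $M$ from the other blocks are positive and unchanged. Let $Q$ be the algorithm's law and $A=\sum_{s'}P(s')f(s')$. Then $Pf=AQ$, including when $A=0$. The move therefore has law $Pf+(1-A)Q=Q$.

Call an attempt *faithful* if it has no rejection.

**Step 2: protected hypotheses.** We claim the following. *If attempt $\sigma$ is faithful and $k\in W_\sigma$, then the attempt fails, and every hypothesis $v$ with $v_k\in R_k$ satisfies the Bellman equation along it.*

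Consider setting (Fixed). If $m_j$ is positive at a tape state of depth less than $d_j$, the Bellman equation makes it positive at some child. The tape moves to such a child. Since $M(o)>0$, a faithful attempt follows the tapes up to depth $c$.

At depths less than $c$, the equation for $v$ is the equation for the active block multiplied by a nonnegative constant, so it holds. At depth $c$, block $k$ is unsolvable, so the attempt fails. From there on, reliability makes $v$ vanish at every visited state and all its successors. The remaining equations therefore hold, including the terminal one.

Now consider setting (Free). A faithful attempt follows the tapes either to the end, or up to and including a first state $s^\circ$ with $M(s^\circ)=0$. Let $s$ be a visited state in this part.

- If $s_k$ is a leaf, it is the unsolvable end of tape $k$. The attempt fails, and $v$ vanishes at $s$ and its successors. The equation holds.
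- If $s_k$ is not a leaf, some move in block $k$ preserves $v(s)$, because $v_k=v_k^*$. This move is allowed in the free order. No move increases $v$, so the equation holds.

If $s^\circ$ is reached, every hypothesis vanishes there. This includes $(v_1^*,\dots,v_K^*)$, so the attempt fails. By monotonicity, $v$ vanishes at all states below $s^\circ$, and the remaining equations hold. This proves the claim.

**Step 3: the relative loss of weight.** For $\sigma<\tau$, define

$$
H_{\sigma\tau}=\prod_{k\in W_\sigma\setminus W_\tau}(1-\alpha_k).
$$

Suppose that every attempt $\sigma<\tau$ is faithful and has $W_\sigma\ne\emptyset$. By Step 2, a hypothesis can have lost weight only if, for some $\sigma<\tau$, it has $v_k\notin R_k$ for every $k\in W_\sigma$.

Let $s$ be a state with $M(s)>0$ whose coordinates lie on the tapes of attempt $\tau$. A union bound and factorization give

$$
1-\frac{M_\tau(s)}{M(s)}
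\le\sum_{\sigma<\tau}\ \prod_{k\in W_\sigma}
\left(1-\frac{\sum_{u\in R_k}\mu_k(u)u(s_k)}{m_k(s_k)}\right).
$$

Each factor lies in $[0,1]$. If $k\notin W_\tau$, then $s_k$ is solvable and has depth at most $d_k$. The numerator is then $\alpha_k$, and $m_k(s_k)\le1$, so the factor is at most $1-\alpha_k$. Since $1-z^\beta\le\beta(1-z)$ on $[0,1]$, every proposal in attempt $\tau$ satisfies

$$
1-f(s')\le\beta\sum_{\sigma<\tau}H_{\sigma\tau}. \tag{5}
$$

**Step 4: averaging.** Suppose that, for all $\tau\le t$ and $i\le c$,

$$
W_\tau\ne\emptyset
\qquad\text{and}\qquad
U_{\tau,i}\ge\beta\sum_{\sigma<\tau}H_{\sigma\tau}.
$$

By induction using (5) and Step 2, the first $t$ attempts are faithful and fail.

The thresholds above depend only on the tapes. Condition on the tapes and apply a union bound. Using $\min\{1,\sum_jz_j\}\le\sum_j\min\{1,z_j\}$ for $z_j\ge0$, we obtain

$$
\Pr(T\le t)\le\sum_{\sigma=1}^t
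\mathbb E\min\Bigl\{1,\ \mathbf 1[W_\sigma=\emptyset]+\beta c\sum_{\tau=\sigma+1}^tH_{\sigma\tau}\Bigr\}.
$$

By independence,

$$
\mathbb E[H_{\sigma\tau}\mid W_\sigma]
=\prod_{k\in W_\sigma}\bigl(\varepsilon_k+(1-\varepsilon_k)(1-\alpha_k)\bigr)
=\prod_{k\in W_\sigma}\kappa_k.
$$

This product is also at least $\mathbf 1[W_\sigma=\emptyset]$. Moreover, $1+\beta c(t-1)\le\beta ct$. Jensen's inequality, applied conditionally on $W_\sigma$, now yields

$$
\Pr(T\le t)\le t\,\mathbb E\min\Bigl\{1,\ \beta ct\prod_{k\in W_1}\kappa_k\Bigr\}.
$$

As in Gallager (1965), use $\min\{1,z\}\le z^\theta$. The expectation factorizes over the blocks, which gives (1).

For $\theta=1$, the $k$th factor is $1-\gamma_k\le e^{-\gamma_k}$. At $t=e^{\Gamma/2}/\sqrt{2\beta c}$, the resulting bound is $1/2$, so $\mathbb ET\ge t/2$. This proves (2). ∎

### Proof of Corollary 3.4

The prior mean is positive at every solvable state, because $v^*\in V$. If the prior is perfect, every sampled move of the first attempt preserves solvability, so $T=1$.

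Otherwise, the prior policy can reach every solvable state and at least one unsolvable state. In case (a), it succeeds and fails with positive probabilities. Setting (Free) therefore applies with a common value $\gamma_k=\gamma>0$.

In case (b), let $d$ be the least depth of an unsolvable state that the prior policy can reach, and take $c=dK$. Every reachable state of smaller depth is solvable, so setting (Fixed) applies. Again $0<\varepsilon_k<1$ and $\alpha_k>0$, so $\gamma_k=\gamma>0$.

In both cases $c=O(K)$, and (2) gives the claim with $a=\gamma/4$. ∎

### Proof of Corollary 3.5

If the first $c$ moves lie in distinct blocks, setting (Fixed) holds with $\Gamma=c\gamma$. Taking $c=K$ proves (a).

In a uniformly random fixed order, suppose that the first $i<K$ blocks are distinct. The next move repeats one of them with probability $i(n_1-1)/(n_1K-i)\le i/K$. Summing over $i<c$ proves (b).

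For (c), let $b$ be the solvable first move and $\bar b$ the other one. By monotonicity, every function with $u(b)=1$ and $u(\bar b)=0$ is reliable. The Bellman equation at the root gives $m(b)+m(\bar b)\ge1$. For $\varepsilon\le1/2$, it follows that

$$
\alpha\ge m(b)-m(\bar b)=(1-2\varepsilon)\bigl(m(b)+m(\bar b)\bigr)\ge1-2\varepsilon.
$$

The inequality $\alpha\ge1-2\varepsilon$ is trivial for $\varepsilon>1/2$. It gives the bound on $\gamma$, and also $\kappa\le3\varepsilon$.

By (1),

$$
\Pr(T\le t)\le K^\theta t^{1+\theta}\exp\bigl(-K\varepsilon(1-(3\varepsilon)^\theta)\bigr).
$$

Choosing $t$ so that the right side is $1/2$ gives

$$
\liminf_{K\to\infty}\frac{\ln\mathbb ET}K\ge\varepsilon\,\frac{1-(3\varepsilon)^\theta}{1+\theta}.
$$

For $0<\varepsilon<1/9$, take $\theta=(\ln(1/(3\varepsilon)))^{-1/2}$. Both $\theta$ and $(3\varepsilon)^\theta=e^{-1/\theta}$ tend to zero with $\varepsilon$. ∎

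### Proof of Theorem 3.6

Put $Y=\prod_kY_k$ and $g=\prod_kg_k$. The set $Y$ contains all solvable states of depth $c$, and the sum of $M$ over those states is $g$.

Every hypothesis is decisive at each strict ancestor $s$ of a state $y\in Y$. Thus $M_t(s)$ is the sum of $M_t$ over the successors of $s$. Whenever $M_t(o)>0$, the move probabilities telescope:

$$
\Pr(\text{attempt }t\text{ visits }y\mid\text{past})=M_t(y)/M_t(o). \tag{6}
$$

This includes the case $M_t(y)=0$, since the first move to a state of zero mass on the path to $y$ has probability zero.

Next, a hypothesis with $v(y)=1$ satisfies every equation along a failed attempt that avoids $y$. It equals $1$ on the path to $y$, where the equations hold by decisiveness. It equals $0$ at the first state where the attempt leaves that path, and it stays $0$ by monotonicity.

We now use the pairwise comparison familiar from self-organizing lists (McCabe, 1965). Fix an unsolvable $y\in Y$. Let $Z$ be the first attempt that visits $y$ or a solvable state of depth $c$. All earlier attempts fail, and they leave the masses of these states unchanged.

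Given $Z\ge t$ and the past, (6) gives the two alternatives probabilities $M(y)/M_t(o)$ and $g/M_t(o)\ge g>0$. Hence $Z$ is almost surely finite, and attempt $Z$ visits $y$ with probability $M(y)/(M(y)+g)$. Distinct unsolvable states require distinct failed attempts. With $\varphi(r)=r/(1+r)$, this gives

$$
\mathbb ET\ge1+\sum_{y\in Y\text{ unsolvable}}\varphi\bigl(M(y)/g\bigr). \tag{7}
$$

Group the terms by their nonempty set $J$ of unsolvable blocks and by the coordinates $(y_k)_{k\in J}$. Within one group, the arguments of $\varphi$ sum to $\prod_{k\in J}m_k(y_k)/g_k$. The function $\varphi$ is subadditive, and

$$
\varphi\Bigl(\prod_{k\in J}r_k\Bigr)\ge\frac12\min\Bigl\{1,\prod_{k\in J}r_k\Bigr\}\ge\frac12\prod_{k\in J}\min\{1,r_k\}.
$$

Summing over the groups proves (3).

For (4), take $c=K$ and $Y_k=\{0,1\}$. PJD's assumption (3) gives decisiveness at each root. If every $g_k$ is positive, the $k$th factor in (3) is

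$$
1+\min\{1,\varepsilon_k/(1-\varepsilon_k)\}=\min\{2,1/(1-\varepsilon_k)\}.
$$

If some $g_k$ is zero, (6) shows that no attempt succeeds when $M_t(o)>0$. When $M_t(o)=0$, monotonicity makes the policy uniform, and the success probability is at most $2^{-K}$. Thus $\mathbb ET\ge2^K$, which also implies (4). ∎

### Proof of Theorem 4.1(a)

Use the coupling from Theorem 3.3. Suppose that attempt $\sigma$ is faithful and that $v_k\in R_k$ for some $k\in W_\sigma\cap J$. Then $v^J$ satisfies its equation throughout the attempt. Before depth $c$, moves outside $J$ leave it unchanged, and moves inside $J$ satisfy the local equation. From depth $c$ on, it vanishes, as does its terminal label.

A union bound over the goals therefore gives (5) with

$$
H_{\sigma\tau}=\sum_{J\in\mathcal G}\ \prod_{k\in(W_\sigma\cap J)\setminus W_\tau}(1-\alpha_k).
$$

The expectation of this quantity is $B=\sum_{J\in\mathcal G}\prod_{k\in J}(1-\gamma_k)$. We also have $\Pr(W_\sigma=\emptyset)\le B$. The union bound of Step 4 gives

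$$
\Pr(T\le t)\le tB+\beta c\binom t2B\le\beta c\,t^2B.
$$

Using $1-\gamma_k\le e^{-\gamma_k}$ completes the proof. ∎

## Appendix B. Positive Results

### Proof of Proposition 3.7

(a) Take $c=K$. Each state $y$ of depth $K$ has value $1$ under exactly one hypothesis. An attempt through the solvable state succeeds. An attempt through any other $y$ follows its hypothesis to a dead end and eliminates it, so $y$ is never visited again.

Thus (7) is an equality, with $g=(1-\varepsilon)^K$. Since $\varphi(r)\le r$, its right side is at most $1/g$. For $\varepsilon=1/2$, it equals $1+(2^K-1)/2$.

(b) Choose $c$ so that $w$ blocks are open. Take $Y_k=\{0,1\}$ for open blocks, $Y_k=\{11\}$ for finished blocks, and $Y_k=\{o\}$ for the others. Both $v^*$ and $v^\circ$ are decisive at $o$ and at the state $x=1$. Theorem 3.6 gives the lower bound.

For the upper bound, the optimal hypothesis always survives, so $M_t(o)>0$. A failed attempt keeps $M_t$ positive until it must assign $z$ in a block $k$ with $x=0$. At that state, every hypothesis of value $1$ is eliminated. The state can therefore never play this role again.

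All finished blocks at such a state equal $11$, and at most $w-1$ other blocks are open. Hence there are at most $2^{w-1}$ such states for each $k$, and at most $K2^{w-1}$ failures. ∎

### Proof of Theorem 4.1(b)

The optimal hypothesis satisfies all equations, so $M_t(o)>0$. On a failed attempt, let $s$ be the last state of the initial segment on which $M_t$ is positive. Choose a surviving hypothesis with $v(s)=1$.

If $s$ is terminal, let $k$ be a failed block. Otherwise, let $k$ be the active block. In the latter case, $M_t$ vanishes at all successors of $s$, so $v_k$ vanishes at all children of $s_k$.

In both cases, $v^J$ violates its equation at $s$ for any $J\in\mathcal G_0$ containing $k$. All hypotheses with the same restriction $(v_j)_{j\in J}$ are eliminated. Each failure thus removes a new pair consisting of a goal and a restriction. There are $\sum_{J\in\mathcal G_0}\prod_{k\in J}|V_k|$ such pairs. ∎

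### An imperfect prior that is fast in every fixed order

Take variables $x,z$ and the single clause $\neg z$. Let $u$ equal $0$ at the leaves $00$ and $01$, and $1$ at every other state. The uniform prior on $\{v^*,u\}$ is monotonic. It is imperfect because $u(11)=1$.

Aggregate $K$ copies in any fixed order and use exact elimination. Number the blocks by the positions of their variables $z$.

Suppose that all survivors equal $v^*$ in the first $j$ blocks. They all keep value $1$ until $z$ is about to be assigned in block $j+1$. The variable $x$ of that block is sampled uniformly. If it is $0$, either the attempt succeeds or every hypothesis with $v_{j+1}=u$ is eliminated.

Each block therefore takes at most two attempts in expectation. Once only the optimal hypothesis remains, the next attempt succeeds. Hence $\mathbb ET\le2K+1$. ∎
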